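# Existence and Failure of the Value in Games of Impulse Control and Stopping with Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the zero-sum game between an impulse controller and a stopper when each player sees only a continuous function of the controlled diffusion. The horizon is finite, the data are bounded and continuous, the coefficients are Lipschitz, and the impulses lie in a compact set and may be simultaneous. We prove that the game has a value in randomised strategies as soon as either player observes in additive white noise, whatever the other observes. Non-degeneracy cannot replace this hypothesis: a smooth, uniformly elliptic game in $\mathbb R^4$ loses its value under arbitrarily small perturbations of the two observation volatilities. We then consider games in which an impulse at the moment of stopping never pays. One such game, smooth but degenerate, has no value in Borel strategies. The statement that all such games have a value in universally measurable strategies is equivalent to the existence of a medial limit, and is therefore independent of ZFC.

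## 1. Introduction

In the game introduced by Mguni [18], one player moves a diffusion by costly impulses and an adversary decides when to stop it. The model is motivated by investment under fixed transaction costs and the risk of ruin. Both players know the whole state. We ask whether the game still has a value when they do not. The question of partial state information is raised in a closing remark left as a comment in the arXiv source of [18].

Games with impulses have mostly been studied under full information. Cosso [5] and Azimzadeh [1] obtain values by viscosity methods. Campi and De Santis [4] prove a verification theorem for the non-zero-sum game of impulse control and stopping. These methods rely on a state known to both players.

For games of pure stopping, private information is much better understood. Gensbittel and Grün [10] treat players who observe different Markov chains. De Angelis, Merkulov and Palczewski [6], building on Touzi and Vieille [21], prove that Dynkin games with ordered payoffs have a value for arbitrary filtrations; see also [7]. They restrict the direction of the predictable jumps of the payoffs, and show that such a restriction is needed. Their filtrations and payoff processes are fixed before play begins.

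An impulse controller changes both. His impulses make the payoff jump, in either direction, at predictable times. They also alter what each player learns. Unless an observation is made in additive noise, different strategies can give it mutually singular laws. The usual reduction to independent observations by a change of measure (see [11]) is then unavailable.

## 2. Contribution

We show that additive noise in one of the two observations is enough for a value, with no condition on the jumps of the payoff. The main new tool is Proposition 5.2. It says that any strategy of the controller can be imitated by one that acts slightly earlier at randomised times, although this changes what he observes.

Without additive noise, there are two different obstructions. The first concerns timing and occurs in a uniformly elliptic game. The second remains when timing is harmless. We show that a smooth finite-dimensional game with a compact set of impulses can confine the controller to a prescribed $G_\delta$ set of actions, purely through the information he needs and the information he must conceal. This brings the measurability problems of non-dominated statistics [3, 16, 20] into differential games with smooth data.

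### The Dynamics: Canonical Description

Fix $T<\infty$ and $x_0\in\mathbb R^p$. Let $B$ be an $m$-dimensional Brownian motion. Between impulses the state follows
$$dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dB_t .$$
Under A.1 below this equation has a flow $\varphi_{s,t}(x)$ that is jointly continuous in $(s,t,x)$ [14]. We fix a version that is Borel in $B$.

An impulse sequence is a finite list $u=(\tau_j,\xi_j)_{j\le N}$ with $0\le\tau_1\le\dots\le\tau_N\le T$ and $\xi_j\in\mathcal Z$. We put $\tau_0=0$, and $\tau_j=\infty$ for $j>N$. The space $\mathbb U$ of impulse sequences is the topological disjoint union over $N\geq 0$. The state after the $j$th impulse is
$$x_j=\Gamma(\varphi_{\tau_{j-1},\tau_j}(x_{j-1}),\xi_j),$$
and $X^u_t=\varphi_{\tau_j,t}(x_j)$ for $\tau_j\le t<\tau_{j+1}$.

Player I chooses the impulses and observes $Y^1=\pi_1(X)$. Player II chooses when to stop and observes $Y^2=\pi_2(X)$. If she stops at $t$, player I pays her
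$$R^u_t=\int_0^t f(s,X^u_s)\,ds+\sum_{\tau_j\le t}c(\tau_j,\xi_j)+G(t,X^u_t).$$
As in [18], impulses made at the stopping time take effect. Unlike [18], we allow simultaneous impulses and have no exit time.

### Standing Assumptions

**A.1.** The functions $\mu,\sigma$ are bounded, continuous, and Lipschitz in $x$ uniformly in $t$.

**A.2.** The set $\mathcal Z$ is a non-empty compact subset of a Euclidean space. The maps $\Gamma$ and $\pi_i:\mathbb R^p\to\mathbb R^{d_i}$ are continuous.

**A.3.** The functions $f,G,c$ are bounded and continuous, and $c\ge\lambda_c>0$.

The following condition is assumed only where stated. It says that an impulse at the moment of stopping never pays:
$$G(t,x)\le \mathcal MG(t,x):=\min_{z\in\mathcal Z}\,[G(t,\Gamma(x,z))+c(t,z)]\quad\text{for all }(t,x).\tag{M}$$

### Notation

We write $C$ for constants that do not depend on the strategies, and $y_{\cdot\wedge s}$ for the path $y$ stopped at $s$. For $u\in\mathbb U$, $u^n$ lists the first $n\wedge N$ impulses and $u|_t$ lists those made by time $t$.

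A function is *smooth* if it is bounded with bounded derivatives of all orders. A game is *smooth* if $\mu,\sigma,f,G$ are smooth, $c$ is constant, impulses are added to one coordinate, and $\pi_1,\pi_2$ are coordinate projections.

For a Borel probability $P$ on $[0,1]^{\mathbb N}$, $\bar P\in\ell^\infty$ is its sequence of coordinate means. We write $P\psi=\int\psi\,dP$, and $\int^*$ for the upper integral.

## 3. Statement of Main Results

Let $\overline V$ be the upper value. Let $\underline V$ and $\underline V^{\mathrm u}$ be the lower values when player II uses Borel and universally measurable strategies respectively. These are defined below and satisfy $\underline V\le\underline V^{\mathrm u}\le\overline V$.

**Theorem 3.1.** *Assume A.1–A.3.*

*(i) If player I observes in white noise, then $\underline V=\overline V$ and player I has an optimal strategy.*

*(ii) If player II observes in white noise, then $\underline V=\overline V$ and player II has an optimal Borel strategy.*

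*In each case the other player may observe any continuous function of the state. If both players observe in white noise, there is a saddle point.*

**Theorem 3.2.** *Let $0<\delta\le1/20$. There are smooth, driftless, uniformly elliptic games in $\mathbb R^4$, indexed by $\eta_1,\eta_2\in[0,\frac12]$, with $\mathcal Z=\{1\}$ and observations*
$$dY^i_t=(1+\eta_i v_i(t,X_t))\,dB^{2+i}_t,\qquad i=1,2,$$
*where the functions $v_i$ and all other data do not depend on $(\eta_1,\eta_2)$, such that:*

- *if $\eta_1\eta_2=0$, the game has a value;*
- *if $\eta_1\eta_2>0$, then $\underline V^{\mathrm u}\le7\delta<\frac12-\delta\le\overline V$.*

**Theorem 3.3.** *(i) If a medial limit exists, then $\underline V^{\mathrm u}=\overline V$ in every game satisfying A.1–A.3 and (M).*

*(ii) Let $0<\delta\le1/20$. There is a smooth degenerate game in $\mathbb R^8$, satisfying A.1–A.3 and (M), in which*
$$\underline V\le6\delta<1-8\delta\le\overline V .$$
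*If no medial limit exists, then also $\underline V^{\mathrm u}\le6\delta$ in this game.*

Medial limits exist under the continuum hypothesis, by a theorem of Mokobodzki [17]. Larson [15] proved that their non-existence is consistent relative to ZFC. This gives the following.

**Corollary 3.4.** *If ZFC is consistent, it neither proves nor refutes that $\underline V^{\mathrm u}=\overline V$ in every smooth game satisfying A.1–A.3 and (M).*

### Organisation

The rest of this section gives the definitions. Section 4 collects elementary lemmas. Sections 5, 6 and 7 prove Theorems 3.1, 3.2 and 3.3. Four technical lemmas are deferred to the appendix.

### Definitions

**Definition 3.5.** Player $i$ *observes in white noise* if $\pi_i$ is the projection on a block of coordinates that starts at $0$, is unchanged by $\Gamma$, and whose rows of $\sigma$ form a constant matrix $\Pi$ with $\Pi\Pi^\top=\mathrm{Id}$. Writing $g$ for the corresponding rows of $\mu$, we then have
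$$Y^i_t=\int_0^tg(s,X_s)\,ds+W_t,\qquad W=\Pi B.$$

This is the standard filtering model, with correlated noise allowed. Appending $B$ to the state shows that it includes the fully informed controller of [18].

**Definition 3.6.** A *mean* is a positive linear functional $\nu$ on $\ell^\infty$ that satisfies $\nu(1)=1$ and vanishes on null sequences. A *medial limit* is a mean $\operatorname{Lim}$ that is universally measurable on $[0,1]^{\mathbb N}$ and satisfies $\int\operatorname{Lim}dP=\operatorname{Lim}\bar P$ for every Borel probability $P$ there.

### Strategies

The players have private uniform variables $U$ and $\hat U$, independent of each other and of $B$.

Let $\mathbf C=C([0,T];\mathbb R^{d_1})$. Player I's *records* lie in the Polish spaces $\mathsf H_0=[0,1]$ and
$$\mathsf H_{n+1}=\{(h,s,y,\xi)\in\mathsf H_n\times[0,T]\times\mathbf C\times\mathcal Z:\ s\ge\tau(h),\ y=y_{\cdot\wedge s}\}.$$
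Here $\tau(h)$ is the last time in $h$, and $\tau(h)=0$ on $\mathsf H_0$. The isolated symbol $\partial$ means that no further impulse is made.

**Definition 3.7.** A *strategy of player I* is a sequence $\alpha=(a_n)_{n\ge0}$ of Borel maps
$$a_n:\mathsf H_n\times\mathbf C\to([0,T]\times\mathcal Z)\cup\{\partial\}$$
with the following property. If $a_n(h,y)=(s,\xi)$, then $s\ge\tau(h)$, and $a_n(h,y')=(s,\xi)$ whenever $y'=y$ on $[0,s]$.

The play starts from $H_0=U$. After $n$ impulses put $Y^{(n)}_t=\pi_1(\varphi_{\tau_n,t\vee\tau_n}(x_n))$. If $a_n(H_n,Y^{(n)})=\partial$, then $N=n$. Otherwise
$$(\tau_{n+1},\xi_{n+1})=a_n(H_n,Y^{(n)}),\qquad H_{n+1}=(H_n,\tau_{n+1},Y^{(n)}_{\cdot\wedge\tau_{n+1}},\xi_{n+1}).$$
The strategy is *admissible* if $\mathbb EN<\infty$.

These are the randomised feedback strategies with perfect recall. Since $U$ can be split into a sequence of independent uniform variables, player I may use countably many private devices. He may also mix over any jointly Borel family of strategies.

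**Definition 3.8.** Let $\mathbf D$ be the space of càdlàg paths in $\mathbb R^{d_2}$. A *strategy of player II* is a family $\beta=(\beta_q)_{q\in\mathbb Q\cap(0,T)}$ of maps $\mathbf D\to[0,1]$, non-decreasing in $q$, with $\beta_q(y)=\beta_q(y_{\cdot\wedge q})$. It is Borel, or universally measurable, if every $\beta_q$ is. She stops at
$$\rho_\beta=T\wedge\inf\{q:\beta_q(Y^2)>\hat U\}.$$

We write $m_\beta(y)$ for the law of this time when $Y^2=y$. It is affine in $\beta$. Any randomised stopping rule is represented by taking for $\beta_q(y)$ its probability of stopping before $q$ on the path $y$.

## 4. Preliminaries

### Value Functions

For admissible $\alpha$ put $J(\alpha,\beta)=\mathbb ER_{\rho_\beta}=\mathbb E\int R\,dm_\beta(Y^2)$. Define
$$\overline V=\inf_\alpha\sup_\beta J(\alpha,\beta),\qquad \underline V=\sup_\beta\inf_\alpha J(\alpha,\beta),$$
where $\beta$ is Borel. Define $\underline V^{\mathrm u}$ in the same way with $\beta$ universally measurable. By Lemma 4.2, the larger class does not change $\overline V$. All three numbers are finite, because
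$$-C\le R_t\le C(1+N),\qquad R_T\ge\lambda_cN-C.\tag{4.1}$$

Continuity of the flow gives the following pathwise property.

**(F)** If $u_k\to u$ in $\mathbb U$, then the states $x_j$ converge and the paths $X^{u_k}$ are uniformly bounded. Moreover $(X^{u_k}_t,R^{u_k}_t)\to(X^u_t,R^u_t)$ at $t=T$ and at every $t$ that is not an impulse time of $u$. The convergence holds at every $t$ if each impulse of $u_k$ comes no later than the corresponding impulse of $u$.

**Lemma 4.1.** *Let $F_1,\dots,F_k$ be real functions on a set $E$. Suppose $\inf_E\sum_i\lambda_iF_i<r$ for every probability vector $\lambda$. Then some finitely supported probability $Q$ on $E$ has $QF_i<r$ for all $i$.*

*Proof.* Otherwise the convex hull of the range of $(F_1,\dots,F_k)$ misses the open convex set $(-\infty,r)^k$. A separating hyperplane gives a probability vector $\lambda$ with $\sum_i\lambda_iF_i\ge r$ on $E$. ∎

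**Lemma 4.2.** *There are Borel strategies $\beta^1,\beta^2,\dots$, with $\rho_{\beta^1}=T$, such that:*

*(i) $J(\alpha,\beta)\le\sup_iJ(\alpha,\beta^i)$ for every admissible $\alpha$ and every universally measurable $\beta$;*

*(ii) for each $i$ and each Brownian path, $u\mapsto\int R^u\,dm_{\beta^i}(\pi_2(X^u))$ is continuous on $\mathbb U$.*

*Proof.* Let $\mathcal C_q$ consist of the polynomials with rational coefficients in finitely many of the integrals $\int_0^ry_s\,ds$, with $r\le q$ rational, truncated to $[0,1]$. These integrals generate $\sigma(y_s:s<q)$. Hence, under any finite measure, $\mathcal C_q$ is $L^1$-dense in the $[0,1]$-valued functions measurable for that $\sigma$-field.

Take a grid $0=q_0<\dots<q_l<q_{l+1}=T$ with rational interior points, and take $F_j\in\mathcal C_{q_j}$ for $1\le j\le l$. Put $M_0=0$ and $M_j=\max_{i\le j}F_i$. With probability $M_j-M_{j-1}$, stop at a uniform time in $[q_j,q_{j+1}]$. With probability $1-M_l$, stop at $T$. This defines countably many strategies, and (F) gives (ii).

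For (i), take a grid of mesh at most $\varepsilon$, and first use $F_1=0$ and $F_j=\beta_{q_{j-1}}$ for $j\geq2$. The resulting time can be coupled to lie in $[\rho_\beta,\rho_\beta+3\varepsilon]$. By right continuity of $R$ and (4.1), its payoff tends to $J(\alpha,\beta)$ as $\varepsilon\to0$. For a fixed grid, the payoff is Lipschitz in $(F_j(Y^2))_j$ for the norm of $L^1((1+N)\mathbb P)$. So each $F_j$ may be approximated from $\mathcal C_{q_j}$. ∎

**Lemma 4.3.** *Let $\nu$ be a mean, let $y\in\mathbf D$, and let $\beta,\beta^{(k)}$ be strategies with $\beta_q(y)=\nu((\beta^{(k)}_q(y))_k)$ for all $q$. Then, for every continuous $r$ on $[0,T]$,*
$$\int r\,dm_\beta(y)=\nu\Big(\Big(\int r\,dm_{\beta^{(k)}}(y)\Big)_k\Big).$$
*If $\beta_q^{(k)}(y)\to\beta_q(y)$ for all $q$, then $m_{\beta^{(k)}}(y)\to m_\beta(y)$ weakly.*

*Proof.* Take a grid as above and put $\beta_0=0$, $\beta_T=1$. The integral $\int r\,dm_\beta$ differs from $\sum_jr(q_j)(\beta_{q_{j+1}}-\beta_{q_j})$ by at most the largest oscillation of $r$ on a cell. This bound is uniform in $\beta$, and the finite sum commutes with means and with limits. ∎

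## 5. A Minimax Approach

Suppose player $i$ observes in white noise. The *reference model* has drift $\mu-\sigma\Pi^\top g$ in place of $\mu$. It also has one more coordinate $\ell$, which starts at $0$, is not moved by impulses, and satisfies
$$d\ell=g\cdot dW-\tfrac12|g|^2dt.$$
This model satisfies A.1 and A.2. In it $Y^i=W$, whatever player I does. Put $L=e^{\ell_T}$. Since $g$ is bounded, $\mathbb EL^{\pm2}\le C$.

Under $L\mathbb P$, the process $B-\int\Pi^\top g(s,X_s)\,ds$ is a Brownian motion independent of the private devices. Pathwise uniqueness, applied one impulse at a time, shows that the reference play is the original play driven by this Brownian motion. The same argument applies in the opposite direction. Hence $\alpha$ is admissible exactly when $N<\infty$ a.s. and $\mathbb E[LN]<\infty$ in the reference model. In that case
$$J(\alpha,\beta)=\mathbb E[L\,R_{\rho_\beta}]\quad\text{in the reference model.}\tag{5.1}$$

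We begin with a noisy controller. The compactness argument follows the wide-sense controls of Fleming and Pardoux [9]. The restriction of the opponent to continuous rules is familiar from testing theory; see [16, Theorem 1.8].

**Proof of Theorem 3.1(i).** Add a constant to $G$ so that $R\ge0$. By Lemma 4.1 there are admissible strategies $\alpha_k$ with
$$J(\alpha_k,\beta^i)<\underline V+1/k,\qquad i\le k.$$
Let $u_k$ be their impulse sequences in the reference model. Taking $i=1$ and using (4.1) gives $\mathbb E[LN]\le C$. Therefore
$$\mathbb E\sqrt N\le(\mathbb E[LN])^{1/2}(\mathbb EL^{-1})^{1/2}\le C.$$
The sets $\{N\le n\}$ are compact in $\mathbb U$. So, along a subsequence, $(B,u_k)$ converges in law to some $(B,u)$.

Each $u_k|_t$ is a function of $(U,W_{\cdot\wedge t})$. Consequently:

- $B-\Pi^\top W$ is independent of $(W,u_k)$;
- the increments of $W$ after $t$ are independent of $(W_{\cdot\wedge t},u_k|_t)$.

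Both properties pass to the limit. For the second, first take $t$ that is not an atom of the law of any $\tau_j$, and then approximate other $t$ from the right. Lemma A.1 now gives a strategy $\alpha^*$ whose impulse sequence in the reference model has, jointly with $B$, the law of $(B,u)$.

Put $\Phi_i(B,u)=L^u\int R^u\,dm_{\beta^i}(\pi_2(X^u))$. This function is non-negative and Borel. It is continuous in $u$ by (F) and Lemma 4.2(ii). Because the law of $B$ is fixed, convergence in law implies convergence of the expectations of bounded Borel functions that are continuous in $u$ alone [12]. Truncating $\Phi_i$ gives
$$\mathbb E\Phi_i(B,u)\le\liminf_k\mathbb E\Phi_i(B,u_k)\le\underline V.$$
The case $i=1$ shows that $\alpha^*$ is admissible. By Lemma 4.2(i), $\sup_\beta J(\alpha^*,\beta)\le\underline V$. ∎

For a noisy stopper, the strategies $\beta$ form a weakly compact set, as in Baxter and Chacon [2]. However, $J$ need not be semicontinuous in $\beta$, because stopping just before an impulse differs from stopping at it. As in [21, 6], we remove such ties by restricting the other player.

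**Definition 5.1.** An admissible strategy of player I is *tie-free* if $\mathbb P(\rho_\beta=\tau_j>0)=0$ for every $j$ and every Borel $\beta$.

The next result shows that this restriction costs him nothing. It uses only A.1 and A.2.

**Proposition 5.2 (Acting early).** *Let $\alpha$ be a strategy of player I with impulse sequence $u$, and let $n\ge0$. There are strategies $\alpha_k$, using $U$ and further private uniform variables and making at most $n$ impulses, such that:*

*(i) their impulse sequences converge to $u^n$ in probability, and $\mathbb P(\tau^k_j\le\tau_j\text{ for all }j\le n)\to1$;*

*(ii) for each $k$, all positive impulse times belong to a finite family of random variables that have atomless laws and depend only on player I's private devices.*

*Proof.* We use induction on $n$. The case $n=0$ is trivial. Suppose the $\alpha_k$ have been constructed for $n$, and regard $U$ as the first entry of their records.

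On $\{N<n\}$, with probability tending to one, $\alpha_k$ also makes fewer than $n$ impulses, and its play is finished. On $\{N\ge n\}$, continuity of the flow, of $\Gamma$ and of $\pi_1$ gives
$$e^k:=(H_n^k,Y^{(n),k})\longrightarrow e:=(H_n,Y^{(n)})\quad\text{in probability.}$$

*Step 1: a compact set of histories.* Fix $\varepsilon>0$ and write $a_n=(t,z)$ where $a_n\ne\partial$. By Lusin's theorem there are compact sets
$$K_0\subset\{t=0\},\qquad K_1\subset\{t>0\},\qquad K_\partial\subset\{a_n=\partial\}$$
such that $a_n$ is continuous on their union $K$ and $\mathbb P(N\ge n,\ e\notin K)\le\varepsilon$. With $d$ a metric on $\mathsf H_n$, put
$$d_s((h,y),(h',y'))=d(h,h')+\sup_{r\le s}|y_r-y'_r|.$$
For all small $\eta\in(0,\varepsilon)$ we have $t>\eta$ on $K_1$. We claim that also, for $e'\in K_0\cup K_1$ and $e''\in K$,
$$d_{(t(e')-\eta)^+}(e',e'')\le2\eta\ \Longrightarrow\ a_n(e'')\ne\partial\ \text{ and }\ |a_n(e'')-a_n(e')|\le\varepsilon.\tag{5.2}$$
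Otherwise, take a convergent sequence of violating pairs as $\eta\to0$. The limits $e',e''$ have the same record. Their paths are continuous, so they agree on the closed interval $[0,t(e')]$. Definition 3.7 gives $a_n(e'')=a_n(e')$, which contradicts continuity on $K$. Fix such an $\eta$.

*Step 2: the new rule.* Choose finitely many $e_i\in K_0\cup K_1$ with the following property. Every point of $K_0$ or $K_1$ is within $\eta/2$ of some $e_i$ in the same set, both for $d_T$ and in the value of $t$. Number these points so that $s_i=(t(e_i)-\eta)^+$ is non-decreasing. Let $U_n$ be a new private uniform variable. Put $s_i'=0$ if $s_i=0$, and $s_i'=s_i+\eta U_n/2$ otherwise.

Player I looks for the first $i$ with $d_{s_i}(e^k,e_i)\le\eta$. If there is none, he makes no further impulse. Otherwise he applies $z(e_i)$ at time $\tau_n^k\vee s_i'$. This rule satisfies Definition 3.7 and preserves (ii).

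*Step 3: accuracy.* Suppose that $e\in K$, $d_T(e^k,e)\le\eta/2$ and $\tau_n^k\le\tau_n$. If $e\in K_\partial$, then (5.2) shows that no index passes the test.

If $e\in K_0\cup K_1$, the chosen point $e_{i'}$ near $e$ passes it, and $s'_{i'}\le t(e)$. The first successful index $i$ therefore has $s_i'\le t(e)=\tau_{n+1}$. Applying (5.2) to $e_i$ and $e$ gives
$$\tau_{n+1}-2\varepsilon\le\tau^k_{n+1}\le\tau_{n+1},\qquad|\xi^k_{n+1}-\xi_{n+1}|\le\varepsilon.$$
For large $k$, the event not covered by these cases has probability at most $2\varepsilon$. A diagonal choice as $\varepsilon\to0$ completes the induction. ∎

**Proof of Theorem 3.1(ii).** We first show that, for every Borel $\beta$,
$$\inf_{\alpha\text{ tie-free}}J(\alpha,\beta)=\inf_\alpha J(\alpha,\beta).\tag{5.3}$$
In the reference model, $\rho_\beta$ is a function of $(\hat U,W)$. It does not depend on player I's strategy and is independent of his devices.

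Let $\alpha$ be admissible, and let $\alpha^{(n)}$ be $\alpha$ cut off after $n$ impulses. Apply Proposition 5.2 in the reference model. The strategies $\alpha_k$ are tie-free by part (ii). By part (i) and (F), the variables $LR_{\rho_\beta}$ under $\alpha_k$ converge in probability to the one under $\alpha^{(n)}$. They are bounded in $L^2$, so $J(\alpha_k,\beta)\to J(\alpha^{(n)},\beta)$.

In the original model, the plays of $\alpha^{(n)}$ and $\alpha$ agree on $\{N\le n\}$. So (4.1) gives $J(\alpha^{(n)},\beta)\to J(\alpha,\beta)$, which proves (5.3).

Now identify strategies $\beta$ that agree almost everywhere for Wiener measure. Give the rationals positive summable weights. The strategies then form a bounded, closed, convex subset of the weighted Hilbert sum of copies of $L^2(\text{Wiener})$. Indeed, an $L^2$ limit is represented by a Borel strategy: choose adapted $[0,1]$-valued versions and replace $\beta_q$ by $\sup_{q'\le q}\beta_{q'}$. This set is therefore weakly compact.

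Let $\alpha$ be tie-free and let $\beta^{(k)}\to\beta$ in norm. Along a subsequence, $m_{\beta^{(k)}}(W)\to m_\beta(W)$ weakly a.s., by Lemma 4.3. The path $R$ can be discontinuous only at positive impulse times, and $m_\beta(W)$ a.s. does not charge these. By (5.1) and dominated convergence, $J(\alpha,\cdot)$ is norm continuous. It is affine, so it is also weakly continuous.

Let $r<\overline V$ and let $\alpha_1,\dots,\alpha_k$ be tie-free. Every mixture of them is admissible, and so admits a reply with payoff greater than $r$. Lemma 4.1, applied to $-J$, gives a single $\beta$ with $J(\alpha_i,\beta)>r$ for all $i$. By weak compactness there is $\beta^*$ with $J(\alpha,\beta^*)\ge\overline V$ for every tie-free $\alpha$. By (5.3), the same holds for every admissible $\alpha$.

If both players observe in white noise, then $(\alpha^*,\beta^*)$ is a saddle point. ∎

## 6. A Non-Degenerate Game Without a Value

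In the following game the controller must run a sensor for a positive time to learn a hidden sign. He is vulnerable while it runs. Unless he switches it off exactly at time $2$, the sign leaks to the stopper. She therefore wants to stop just before time $2$, and he can always start later.

Related failures for prescribed discontinuous payoffs appear in [19] and [6, Section 6]. Here the discontinuity is produced by the flow of information in a smooth game.

**Proof of Theorem 3.2.** Choose smooth functions as follows.

- $j_1:\mathbb R\to[0,1]$ equals $1$ on $[\frac34,\frac54]$ and $0$ outside $(\frac14,\frac74)$.
- $j_2:\mathbb R\to[0,1]$ equals $0$ on $(-\infty,\frac54]$ and $1$ on $[\frac74,\infty)$. Put $j_3(x)=1-2j_2(x-1)$.
- $\chi:\mathbb R\to[-1,1]$ is odd and equals $1$ on $[1,\infty)$.
- $\kappa_{a,b}:\mathbb R\to[0,1]$ is positive exactly on $(a,b)$.
- $\gamma:\mathbb R\to[-1,1]$ vanishes on $[0,2]$, with $\gamma(3)=1$, $\gamma(\frac72)=0$ and $\gamma(4)=-1$.

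Let $T=4$. The state $(I,\Theta,Y^1,Y^2)$ starts at $0$. An impulse adds $1$ to $I$ and costs $\delta$. Between impulses,
$$
\begin{aligned}
dI&=\varepsilon\,dB^1,\qquad d\Theta=(\varepsilon+\varepsilon^{-1}\kappa_{0,1}(t))\,dB^2,\\
dY^1&=\big(1+\eta_1\chi(\Theta)\,\kappa_{1,3}(t)j_1(I)\big)\,dB^3,\\
dY^2&=\big(1+\eta_2\chi(\Theta)\,[\kappa_{1,2}(t)j_2(I)+\kappa_{2,3}(t)j_1(I)]\big)\,dB^4 .
\end{aligned}
$$
The payoffs are
$$f=\frac{\kappa_{2,3}(t)}{\int\kappa_{2,3}}\,\big(1-\chi(\Theta)j_3(I)\big),\qquad G=j_1(I)+\gamma(t)\chi(\Theta).$$
Choose $\varepsilon>0$ so small that the event
$$\Omega_0=\Big\{\sup_{t\le4}|\varepsilon B^1_t|\le\tfrac14,\ \ |\Theta_t|\ge1\text{ for }1\le t\le4\Big\}$$
has probability at least $1-\delta$. Put $\iota=\operatorname{sign}\Theta_1$. The pair $(\iota,1_{\Omega_0})$ is independent of $(U,\hat U,B^3,B^4)$, and $\mathbb E[\iota1_{\Omega_0}]=0$.

If $\eta_1\eta_2=0$, Theorem 3.1 applies. Assume now that $\eta_1\eta_2>0$. The volatilities are bounded, so quadratic variations are a.s. limits of dyadic sums. Each player can thus compute the quadratic variation of his or her own observation by a Borel rule.

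*The lower value.* Fix a universally measurable $\beta$. For $k\ge2$, let player I make impulses at $2-1/k$ and at $2$. On $\Omega_0$, the number
$$[Y^1]_2-[Y^1]_{2-1/k}-1/k$$
has sign $\iota$. If it is negative, he makes a third impulse at time $2$.

On $\Omega_0$ we then have $f(t,X_t)=0$ and $Y^2=B^4$. Let $\rho^0$ be the time that $\beta$ prescribes on the path $B^4$; it does not depend on $k$. On $\Omega_0$ the payoff is at most
$$3\delta+1_{\{2-1/k\le\rho^0<2\}}+\gamma(\rho^0)\iota .$$
The last term integrates to zero over $\Omega_0$. Off $\Omega_0$ the payoff is at most $3\delta+4$. Letting $k\to\infty$ gives $\underline V^{\mathrm u}\le7\delta$.

*The upper value.* Fix an admissible $\alpha$. Let $S$ be the event that $[\tau_1,\tau_2)$ meets $(1,3)$, and put
$$p_0=\mathbb P(\Omega_0\setminus S),\quad p_1=\mathbb P(\Omega_0\cap S\cap\{\tau_2\ne2\}),\quad p_2=\mathbb P(\Omega_0\cap S\cap\{\tau_2=2\}).$$
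On the last of these events $\tau_1<\tau_2=2$. Since $R\ge0$ on $[0,2]$, stopping at $2-1/k$ and letting $k\to\infty$ gives
$$\sup_\beta J(\alpha,\beta)\ge p_2.\tag{6.1}$$

Let $u^0$ be the sequence that $\alpha$ generates from $U$ when it is fed the observation $B^3$. On $\Omega_0$ its first impulse is the same as that of $u$. Suppose that, for either sequence, $[\tau_1,\tau_2)$ misses $(1,3)$. Then the two observations agree up to that sequence's time $\tau_2\wedge T$. By Definition 3.7 the second impulses agree too. It follows that $Y^1=B^3$ throughout and $u=u^0$.

Thus $\Omega_0\setminus S$ is the intersection of $\Omega_0$ with an event determined by $(U,B^3)$, and $u=u^0$ on it. The term of $f$ containing $\iota$ therefore integrates to zero there, and
$$\mathbb E\Big[1_{\Omega_0\setminus S}\int_0^3f(t,X_t)\,dt\Big]=p_0.\tag{6.2}$$

Let $\Delta=[Y^2]_3-3$. On $\Omega_0$, either $\Delta=0$ or $\Delta$ has sign $\iota$. Moreover $\Delta\ne0$ on $\Omega_0\cap S\cap\{\tau_2\ne2\}$. Indeed, if $\tau_2<2$, then $j_2(I)=1$ on $(\tau_2,2)$. If $\tau_2>2$, then $j_1(I)=1$ on the non-empty interval $(\tau_1\vee2,\tau_2\wedge3)$.

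Let player II stop at $3$, $4$ or $\frac72$ according as $\Delta$ is positive, negative or zero. Then $G\ge1_{\{\Delta\ne0\}}$ on $\Omega_0$, and $G\ge-1$ everywhere. Since $f\ge0$, (6.2) gives
$$\sup_\beta J(\alpha,\beta)\ge p_0+p_1-\delta.\tag{6.3}$$
Averaging (6.1) and (6.3), and using $p_0+p_1+p_2\ge1-\delta$, yields $\overline V\ge\frac12-\delta$. ∎

## 7. Games in Which Terminal Impulses Do Not Pay

Under (M), the path $R$ has no downward jumps. It is then upper semicontinuous, and the mechanism of Section 6 disappears. The next proof adapts the capacity argument behind Mokobodzki's separation theorem for sets of measures [20].

**Proof of Theorem 3.3(i).** Given universally measurable strategies $\beta^{(k)}$, put $\beta_q=\operatorname{Lim}_k\beta_q^{(k)}$. This is again a universally measurable strategy. Write each path $R$ as a decreasing limit of continuous functions. Lemma 4.3 then gives
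$$\int R\,dm_\beta(Y^2)\ge\operatorname{Lim}_k\int R\,dm_{\beta^{(k)}}(Y^2).$$
After division by $1+N$, the integrals on the right are uniformly bounded. Applying Definition 3.6 under the probability proportional to $(1+N)\mathbb P$, we obtain
$$J(\alpha,\beta)\ge\liminf_kJ(\alpha,\beta^{(k)})\quad\text{for every admissible }\alpha.\tag{7.1}$$

By Lemma A.2, player I's strategies can be indexed by a Borel set of codes. The admissible codes form a Borel subset, on which $\mathbb EN$ and all $J(\cdot,\beta^i)$ are Borel functions. The joint graph of these functions is Borel, and so is a continuous image of $\mathbb N^{\mathbb N}$ [13]. We obtain a jointly Borel family $(\alpha_w)_{w\in\mathbb N^{\mathbb N}}$ of admissible strategies that represents every admissible play, and along which $\mathbb EN$ and all $J(\alpha_w,\beta^i)$ are continuous.

For non-empty $E\subset\mathbb N^{\mathbb N}$, put
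$$v(E)=\sup_\beta\inf_{w\in E}J(\alpha_w,\beta),$$
with $\beta$ universally measurable. If $E_k\uparrow E$, then $v(E_k)\downarrow v(E)$. This follows by applying (7.1) to strategies that are $1/k$-optimal for $E_k$.

Let $r>\underline V^{\mathrm u}=v(\mathbb N^{\mathbb N})$. We can therefore choose $n_1,n_2,\dots$ successively so that
$$E_k=\{w:w_j\le n_j\text{ for }j\le k\}\quad\text{satisfies}\quad v(E_k)<r.$$
By Lemma 4.1 there is a finitely supported $Q_k$ on $E_k$ with $\int J(\alpha_w,\beta^i)\,Q_k(dw)<r$ for $i\le k$.

Each coordinate takes finitely many values on the union of the supports of the $Q_k$. So all the $Q_k$ live on one compact set, and they have a weak cluster point $Q$ there. The $Q$-mixture is admissible, because $\mathbb EN$ is bounded on that set. It pays at most $r$ against every $\beta^i$. By Lemma 4.2(i), $\overline V\le r$. ∎

For part (ii), we make the stopper test between two Borel sets of laws on $\{0,1\}^{\mathbb N}$:
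$$\mathcal H_-=\{P:\limsup_n\bar P_n\le\delta\},\qquad\mathcal H_+=\{Q:\liminf_n\bar Q_n\ge1-\delta\}.$$
The controller will choose a pair of laws through a number $z\in[0,1]$. Only a $G_\delta$ set of his choices is known to give a pair in $\mathcal H_-\times\mathcal H_+$, and the dynamics must hold him to that set.

**Lemma 7.1.** *There are a weakly continuous map $z\mapsto(P_z,Q_z)$ on $[0,1]$ and a set $\mathcal G\subset[0,1]$ whose image is $\mathcal H_-\times\mathcal H_+$. Moreover*
$$\mathcal G=\{z\in[0,1]:g_n(z)>0\text{ for all }n\}$$
*for some smooth functions $1\ge g_1\ge g_2\ge\dots\ge0$.*

*Proof.* Let $\mathbf M$ be the compact convex metrisable set of all pairs of laws. The Borel set $\mathcal H_-\times\mathcal H_+$ is the projection of a $G_\delta$ subset of $\mathbf M\times\{0,1\}^{\mathbb N}$ [13]. Map the Cantor set continuously onto this product, and let $\mathcal G$ be the preimage of that subset. Extend the $\mathbf M$-component affinely across the gaps of the Cantor set.

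Write $\mathcal G=\bigcap_nO_n$ with $O_n\subset\mathbb R$ bounded and open. Choose smooth $\hat g_n:\mathbb R\to[0,1]$ positive exactly on $O_n$, and put $g_n=\hat g_1\cdots\hat g_n$. ∎

**Lemma 7.2.** *Let $(\Lambda_z)_{z\in[0,1]}$ be a weakly continuous family of laws of binary sequences indexed by $n\ge0$. There are Borel maps $\zeta_n:[0,1]^2\to\{0,1\}$ and smooth maps $k_n:\mathbb R^2\to[0,1]$ with the following property. For every $z$ and for $w$ uniform, the sequence $(\zeta_n(z,w))_n$ has law $\Lambda_z$, and it equals $(k_n(z,w))_n$ with probability at least $1-\delta$.*

*Proof.* Divide $[0,1)$ into consecutive intervals, indexed lexicographically by the binary words of length $n+1$. Give each interval the $\Lambda_z$-probability of its word as length. These partitions are nested, and their endpoints are continuous in $z$. Let $\zeta_n(z,w)$ be the last letter of the word whose interval contains $w$, and set $\zeta_n(z,1)=0$.

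Let $F_n$ be the compact set of pairs $(z,w)$ for which $w$ is at distance at least $\delta4^{-n-2}$ from all endpoints of level $n$. The map $\zeta_n$ is locally constant on $F_n$, so it agrees there with a smooth $k_n:\mathbb R^2\to[0,1]$. For each $z$, the values of $w$ excluded at level $n$ have measure at most $\delta2^{-n-2}$. ∎

**Proof of Theorem 3.3(ii).** *Step 1: the signals.* Apply Lemma 7.2 to the law $\Lambda_z$ under which $\zeta_0$ is a fair bit, and $\zeta=(\zeta_n)_{n\ge1}$ has law $P_z$ given $\zeta_0=0$ and law $Q_z$ given $\zeta_0=1$. Apply it also to fair coin tossing, obtaining functions $\zeta'_n(\theta)$ and $k_n'(\theta)$ of one variable.

Choose positive numbers with $\varepsilon_1\le\frac13$ and $\varepsilon_{n+1}\le\varepsilon_n/3$, decreasing so fast that
$$S(z,w)=\sum_{n\ge1}\varepsilon_nk_n(z,w),\quad K(\theta)=\sum_{n\ge1}\varepsilon_nk_n'(\theta),\quad\Psi(z,\theta)=\sum_{n\ge1}\varepsilon_ng_n(z)k_n'(\theta)$$
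are smooth. Put $\iota(z,w)=2k_0(z,w)-1$.

The map $e(\zeta)=\sum_n\varepsilon_n\zeta_n$ is injective on binary sequences. So is $\zeta\mapsto\sum_n\varepsilon_ng_n(z)\zeta_n$ when $z\in\mathcal G$. In both cases each weight is positive and at most a third of the previous one.

The number $K(\theta)$ serves as a password. The controller will see $\Psi$, and can recover the password when $z\in\mathcal G$. A wrong password will reveal $\iota$ to the stopper.

*Step 2: the game.* Let $T=6$ and $r(x)=\sin^2(\pi x/2)$. For $1\le j\le4$, let $b_j$ be smooth and supported in $(j-1,j)$, with $\int b_j^2=1$. The state $(A^1,A^2,I,z,y,a,Y^2)\in\mathbb R^6\times\mathbb R^2$ starts at $0$. Let $\theta$ and $w$ be the images of $A^1$ and $A^2$ under the standard normal distribution function.

The coordinate $I$ is the sum of the impulses, which lie in $[-1,1]$ and cost $\delta$. The other coordinates satisfy
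$$
\begin{gathered}
dA^i=b_1\,dB^i,\qquad dz=b_1^2\,r(I)\,dt,\qquad dy=b_2^2\,\Psi(z,\theta)\,dt,\qquad da=b_3^2\,r(I)\,dt,\\
dY^2=b_4^2\,\big(S(z,w),\ \iota(z,w)\sin^2(a-K(\theta))\big)\,dt.
\end{gathered}
$$
Player I observes every coordinate except $A^1$ and $A^2$. Player II observes $Y^2$.

Put $f=0$ and $G=\gamma(t)\iota(z,w)$. Here $\gamma$ is smooth, $|\gamma|\le1$, $\gamma=0$ on $[0,4]$, $\gamma(5)=1$ and $\gamma(6)=-1$. The game is smooth. It satisfies (M), since $G$ does not depend on $I$.

From now on $z,a,\theta,w$ denote final values. They all lie in $[0,1]$, and $\theta,w$ are independent and uniform. On $[0,1]$, player I's observations are determined by his own impulses. So $z$ is a Borel function of $U$. Likewise, $a$ is a Borel function of $(U,\Psi(z,\theta))$.

Let $E$ be the event that $k_n(z,w)=\zeta_n(z,w)$ and $k'_n(\theta)=\zeta'_n(\theta)$ for all $n$. Under every strategy, $\mathbb P(E)\ge1-2\delta$.

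*Step 3: the upper value.* Fix an admissible $\alpha$ and condition on $U$. If $z\notin\mathcal G$, then $g_n(z)=0$ for all large $n$. On $E$, the signal $\Psi$, and hence $a$, then takes finitely many values. But on $E$ we have $K(\theta)=e((\zeta'_n)_{n\geq1})$, and the latter variable has an atomless law. Therefore
$$\mathbb P(E,\ z\notin\mathcal G,\ a=K(\theta))=0.\tag{7.2}$$
If $z\in\mathcal G$, then $\limsup_n\mathbb P(\zeta_n\ne\zeta_0\mid U)\le\delta$. By Fatou's lemma there is an $n\ge1$ with
$$\mathbb P(z\in\mathcal G,\ \zeta_n\ne\zeta_0)\le2\delta.\tag{7.3}$$

At time $4$, player II guesses $\iota$. If the second coordinate of $Y^2_4$ is non-zero, she uses its sign. Otherwise she inverts $e$ on the first coordinate and guesses $2\zeta_n-1$; if inversion is impossible, she guesses $1$. She stops at $5$ when her guess is $1$, and at $6$ otherwise.

By (7.2) and (7.3), her guess equals $\iota$ with probability at least $1-4\delta$. She then receives at least $1$, and she always receives at least $-1$. Hence $\overline V\ge1-8\delta$.

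*Step 4: the lower value.* Fix $\beta$. For $\zeta\in\{0,1\}^{\mathbb N}$ put
$$y^\zeta_t=(e(\zeta),0)\int_0^tb_4^2\,ds,\qquad\psi(\zeta)=\int\gamma\,dm_\beta(y^\zeta)\in[-1,1].$$
The function $\psi$ is Borel if $\beta$ is Borel, and universally measurable if $\beta$ is universally measurable.

Given $(P,Q)\in\mathcal H_-\times\mathcal H_+$, choose $z\in\mathcal G$ with $(P_z,Q_z)=(P,Q)$. At time $0$, player I moves $I$ to the point of $[0,1]$ where $r(I)=z$. At time $2$ he solves
$$y_2=\sum_n\varepsilon_ng_n(z)\zeta''_n$$
for a binary sequence $\zeta''$. If a solution exists, he moves $I$ to the point of $[0,1]$ where $r(I)=e(\zeta'')$.

This costs at most $2\delta$. On $E$ it gives $a=K(\theta)$, $Y^2=y^\zeta$ and $\iota=2\zeta_0-1$. Consequently
$$J(\alpha,\beta)\le2\delta+2\mathbb P(E^c)+\mathbb E[(2\zeta_0-1)\psi(\zeta)]\le6\delta+\tfrac12(Q\psi-P\psi).$$
By Lemma A.4, the infimum of $Q\psi-P\psi$ is at most $0$ if $\beta$ is Borel, and also if no medial limit exists. This proves both bounds. ∎

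## 8. Appendix

**Lemma A.1.** *Let $W$ be a Brownian motion and $u$ a random element of $\mathbb U$. Suppose that, for every $t$, the increments of $W$ after $t$ are independent of $(W_{\cdot\wedge t},u|_t)$. Then some strategy of player I, fed the observation $W$, generates a sequence $\hat u$ such that $(W,\hat u)$ has the law of $(W,u)$.*

*Proof.* Split $U$ into independent uniform variables $U_n,U_n'$. Let $\mathbb F$ be the usual augmentation of $\sigma(U,W_s:s\le t)$. Suppose the first $n$ impulses $\hat u^n$ have been constructed from $W$ and $(U_j,U'_j)_{j<n}$, are $\mathbb F$-adapted, and have the correct joint law with $W$.

Let $q\in(\mathbb Q\cap[0,T])\cup\{T\}$. By hypothesis, $\mathbb P(\tau_{n+1}\le q\mid u^n,W)$ has a Borel version $F_q(u^n,W_{\cdot\wedge q})$ that vanishes when $\tau_n>q$. Put
$$\hat\tau_{n+1}=\inf\{q:F_q(\hat u^n,W_{\cdot\wedge q})>U_n\},\qquad\inf\emptyset=\infty.$$
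This is an $\mathbb F$-stopping time with the correct conditional law. By the strong Markov property, the law of $\xi_{n+1}$ given $(u^n,\tau_{n+1},W)$ depends on $W$ only through $W_{\cdot\wedge\tau_{n+1}}$. Use $U_n'$ to draw $\hat\xi_{n+1}$ from this kernel. This completes the induction.

In the Brownian filtration $\mathbb F$, every stopping time $\tau$ is predictable and $\mathcal F_\tau=\mathcal F_{\tau-}$. A predictable time agrees a.s. with a stopping time of the unaugmented filtration [8, Chapter IV]. So $\hat\tau_j$ is a.s. a Borel non-anticipating function of $(U,W)$, and $\hat\xi_j$ is a.s. a Borel function of $(U,\hat\tau_j,W_{\cdot\wedge\hat\tau_j})$.

The pair $(H_n,Y^{(n)})$ determines $(U,W)$ by concatenation of increments. Apply these functions to the concatenated path, and replace the resulting time $s$ by $s\vee\tau(H_n)$. This defines $a_n$. ∎

**Lemma A.2.** *There is a jointly Borel family $(\alpha_\kappa)$ of strategies, indexed by a Borel subset of a Polish space, such that every strategy of player I has a.s. the same play as some $\alpha_\kappa$.*

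*Proof.* Say that two distinct records $(h,s,y,\xi)$ and $(h',s',y',\xi')$ in $\mathsf H_{n+1}$ *clash* if $h=h'$ and $y=y'$ on $[0,s\wedge s']$. This is an $F_\sigma$ relation.

A *code* $\kappa$ is an array of compact sets $K_{n,j}\subset\mathsf H_{n+1}$ such that, for each $n$, no two elements of $S_n=\bigcup_jK_{n,j}$ clash. The pairs of compact sets whose product meets a given closed set form a closed set. Hence the codes form a Borel subset of a countable product of hyperspaces.

Put $a_n^\kappa(h,y)=(s,\xi)$ if $(h,s,y_{\cdot\wedge s},\xi)\in S_n$, and $a^\kappa_n(h,y)=\partial$ if there is no such pair. There is at most one such pair. So $a_n^\kappa(h,y)$ is jointly Borel, by the Lusin–Souslin theorem [13, Theorem 15.1]. It satisfies Definition 3.7.

Given $\alpha$, the Borel set $\{(h,s,y,\xi)\in\mathsf H_{n+1}:a_n(h,y)=(s,\xi)\}$ contains no clashing pair. It carries the law of $H_{n+1}$ on $\{N>n\}$. Let $S_n$ be a $\sigma$-compact subset that still carries this law. By induction on $n$, the resulting code a.s. reproduces the play of $\alpha$. ∎

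**Lemma A.3.** *If no medial limit exists, then every mean $\nu$ satisfies*
$$\sup_P\Big[\int^*\nu\,dP-\nu(\bar P)\Big]=1,$$
*where $P$ ranges over the Borel probabilities on $\{0,1\}^{\mathbb N}$.*

*Proof.* We use the fact that the upper integral for a product measure is at least the iterated upper integral.

Regard $\nu$ as a Radon probability on the Stone–Čech compactification of $\mathbb N$, and bounded sequences as continuous functions there. For $g\in L^1_+(\nu)$ put
$$D_P(g)=\int^*\nu(gx)\,P(dx)-\nu(g\bar P),\qquad D(g)=\sup_PD_P(g).$$
These functionals are subadditive, positively homogeneous and $1$-Lipschitz. Also $0\le D(g)\le\nu(g)$.

Suppose $g$ and $g'$ are non-negative bounded sequences supported on $A\subset\mathbb N$ and on its complement. Sampling the coordinates in $A$ and outside $A$ independently shows that $D(g+g')=D(g)+D(g')$. Finite-valued sequences are dense in $L^1(\nu)$. Hence $D(g)=\nu(g\varrho)$ for some measurable $\varrho$ with $0\le\varrho\le1$.

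We claim that $\varrho\in\{0,1\}$ a.e. Choose $P$ with $D_P(1)\ge\nu(\varrho)-\varepsilon$. Put $a=\bar P$ and $b=(a+\varrho)\wedge1$. For measurable $0\le g\le1$ we have $D_P(g)\ge D_P(1)-D(1-g)$, and so
$$\int^*\nu(gx)\,P(dx)\ge\nu(g(a+\varrho))-\varepsilon\ge\nu(gb)-\varepsilon.\tag{8.1}$$
Taking $g=1_{\{a+\varrho>1\}}$ gives $\nu((a+\varrho-1)^+)\le\varepsilon$. Hence, for $\eta>0$,
$$\nu(b\ge a+2\eta)\ge\nu(\varrho\ge3\eta)-\varepsilon/\eta.\tag{8.2}$$

Fix $k$, and let $c_i$ be the indicator of $\{n:i/k>a_n+\eta\}$. Define
$$F(x^1,\dots,x^k)=\sum_{A\subset\{1,\dots,k\}}c_{|A|}\prod_{j\in A}x^j\prod_{j\notin A}(1-x^j).$$
For binary sequences, $F$ is the indicator of the set where their average exceeds $a+\eta$. For $[0,1]$-valued functions, $F$ is affine in each argument with slope in $[0,1]$. Applying (8.1) to one argument at a time gives
$$\int^*\nu(F)\,dP^{\otimes k}\ge\nu(F(b,\dots,b))-k\varepsilon.$$
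By Chebyshev's inequality, $F(b,\dots,b)\ge1-1/(4k\eta^2)$ on $\{b\ge a+2\eta\}$. For the same reason, every coordinate of $F$ has $P^{\otimes k}$-expectation at most $1/(4k\eta^2)$. Testing $D(1)$ with the law of $F$ and using (8.2), we get
$$\nu(\varrho)=D(1)\ge\nu(\varrho\ge3\eta)-\frac\varepsilon\eta-\frac1{2k\eta^2}-k\varepsilon.$$
Let $\varepsilon\to0$, then $k\to\infty$, then $\eta\to0$. This gives $\nu(\varrho)\ge\nu(\varrho>0)$, which proves the claim.

Suppose $\nu(\varrho=0)>0$, and let $\nu'$ be $\nu$ conditioned on this set. Then $\nu'$ is a mean, and $\int^*\nu'\,dP\le\nu'(\bar P)$ for all $P$. Replacing $x$ by $1-x$ gives the reverse inequality for the lower integral. So $\nu'$ is universally measurable on $\{0,1\}^{\mathbb N}$, with $\int\nu'\,dP=\nu'(\bar P)$.

Both properties extend to $[0,1]^{\mathbb N}$, because $k^{-1}\sum_{j=1}^k1_{\{x\ge j/k\}}\to x$ uniformly. Then $\nu'$ is a medial limit, a contradiction. Hence $\varrho=1$ a.e. and $D(1)=1$. ∎

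**Lemma A.4.** *Let $\psi:\{0,1\}^{\mathbb N}\to[-1,1]$. Suppose either that $\psi$ is Borel, or that $\psi$ is universally measurable and no medial limit exists. Then*
$$s_+:=\inf_{Q\in\mathcal H_+}Q\psi\ \le\ s_-:=\sup_{P\in\mathcal H_-}P\psi.$$

*Proof.* The Borel case follows Blackwell's category argument [3]. Fix $\varepsilon>0$. By the Baire property, there are a finite word $s$ and decreasing dense open sets $O_j$ such that $\psi$ varies by at most $\varepsilon$ on the sequences in $\bigcap_jO_j$ that extend $s$.

Choose consecutive finite blocks of indices after $s$, and words $w_j$ on them, such that every sequence agreeing with $w_j$ on block $j$ lies in $O_j$. This is done by lengthening $w_j$ once for each of the finitely many possible prefixes.

For $i\in\{0,1\}$, let $P_i$ be the law of the following sequence. It begins with $s$. Independently for each $j$, block $j$ equals $w_j$ with probability $1/j$, and is constantly $i$ otherwise. By the Borel–Cantelli lemma, both laws live on $\bigcap_jO_j$. Also $P_0\in\mathcal H_-$ and $P_1\in\mathcal H_+$. Hence $s_+\le s_-+\varepsilon$.

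In the second case, suppose $s_+>s_-$. The non-empty convex set $\{\bar P:P\psi<s_+\}$ misses the open convex set $\{x\in\ell^\infty:\liminf_nx_n>1-\delta\}$. The latter is stable under adding non-negative sequences and null sequences. So a separating functional can be normalised to a mean $\nu_+$. The symmetric argument gives a mean $\nu_-$, and
$$P\psi<s_+\ \Rightarrow\ \nu_+(\bar P)\le1-\delta,\qquad P\psi>s_-\ \Rightarrow\ \nu_-(\bar P)\ge\delta.\tag{8.3}$$

Let $\nu=(\nu_++\nu_-)/2$ and $0<\varepsilon<\delta/2$. By Lemma A.3 there is $P$ with $\nu(\bar P)<\varepsilon$ and $\int^*\nu\,dP>1-\varepsilon$. Then $\nu_-(\bar P)<\delta$, so $P\psi\le s_-$.

Applying (8.3) to point masses gives $\nu\le1-\delta/2$ on the $P$-measurable set $\{\psi<s_+\}$. That set therefore has $P$-measure at most $2\varepsilon/\delta$. It follows that $P\psi\ge s_+-4\varepsilon/\delta$, a contradiction for small $\varepsilon$. ∎

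## 9. Conclusion

Under A.1–A.3, the partially observed game of impulse control and stopping has a value when either player observes in white noise, and a saddle point when both do. Smoothness and uniform ellipticity are not enough. Condition (M) removes the timing obstruction but does not restore the value in Borel strategies. It restores the value in universally measurable strategies, for all games, exactly when a medial limit exists.

We have not settled whether (M) together with uniform ellipticity gives a value in Borel strategies. Nor have we settled the Borel case in which the stopper sees the whole state and the controller has a general partial observation.
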